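# Finite-Horizon Verification of Polynomial Stochastic Differential Equations with Degenerate Noise and Singular Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon verification of stochastic differential equations with rational polynomial coefficients on a bounded open semialgebraic safe set. Neither ellipticity nor boundary regularity is assumed. We prove that, at positive times, almost every trajectory crosses a semialgebraic partition in only two ways: at an isolated instant, or along a Cantor set of instants. This yields an algorithm that computes, to any accuracy, the probability of any bounded-time signal temporal logic specification in the exact continuous-time semantics, provided the initial state lies on no predicate boundary. The algorithm is unconditional if Hörmander's condition holds at the initial state. For arbitrary noise and a rational initial state, it uses an oracle for the noise-free problem, and the two problems are Turing equivalent. Finally, if Hörmander's condition holds on the initial set and the safe set is the interior of its closure, polynomial barrier functions certify every violation of a safety threshold. We give no complexity bounds and do not decide equality with a threshold.

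## 1. Introduction

A stochastic differential equation (SDE) is safe over a finite horizon if its probability of leaving a given set is at most a given threshold. Xue [1] proved that polynomial barrier functions certify every instance that is safe with a strict margin, assuming uniformly elliptic noise and a $C^{2+\gamma}$ boundary. Many models satisfy neither assumption. In a mechanical system, noise acts on velocities but not on positions, and safe sets usually have corners.

A verification procedure must also recognize unsafe instances, and here degeneracy is a real obstacle. Exit from an open set is a closed event in path space, so its probability can always be approximated from above. Approximation from below can miss trajectories that touch the boundary without leaving the closure. Temporal specifications add further difficulties. A predicate may change its truth value infinitely often in finite time, and a formula may test whether two events are exactly one time unit apart.

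This paper determines which of these phenomena occur with positive probability for polynomial SDEs. There are three contributions.

1. We describe how almost every trajectory meets a semialgebraic partition at positive times, for every polynomial SDE and every initial state (Theorem 1).
2. We show that bounded-time temporal probabilities are computable under Hörmander's condition at the initial states. Without that condition, computing them from a rational initial state is Turing equivalent to the noise-free case (Theorem 2). Both statements require that the initial states lie on no predicate boundary, which is automatic for safety.
3. We give a sufficient and necessary barrier-like condition for violation of a safety threshold, under Hörmander's condition and for safe sets equal to the interior of their closure (Theorem 3).

### Related Work

Stochastic barrier certificates originate in [4]. The converse theorems of Xue cover finite-horizon safety [1] and infinite-horizon reach-avoid problems [2], both for elliptic noise and smooth boundaries. Miller, Tacchi, Henrion and Sznaier [3] proved convergence of polynomial *upper* bounds without ellipticity. Theorem 3(i) is essentially their result in the form used in [1]. Our contribution to barrier theory is the lower bound.

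Stroock and Varadhan [5] studied when a degenerate diffusion leaves a smooth domain and its closure at the same time. Gobet and Menozzi [6] approximate killed hypoelliptic diffusions when the boundary is smooth and non-characteristic. Certified approximations for linear switching diffusions appear in [7].

Ikeda, Yamagata and Kihara [8] proved that metric temporal logic events are measurable, and that time discretization can converge to the wrong probability for nested formulas. Kordabad et al. [9] give complete certificates for almost-sure temporal properties, using hysteresis to remove infinitely many label changes. We compute probabilities and leave the labels unchanged.

We borrow several tools: Nagano's leaves [10], Hörmander's theorem [11], the support theorem [12], capacity estimates [13], ascending chains of derivative ideals [14], the alignment of unit time intervals from [15], and automata on real numbers [16].

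**Notations.** Points of space-time are written $z=(t,x)\in\mathbb R^{1+n}$. Semialgebraic sets are given by polynomials with rational coefficients. First-order statements about them are decidable by Tarski's theorem. Vector fields act on functions as derivations, and $e^{sV}$ is the flow of $V$.

## 2. Preliminaries

Consider
$$dX_t=b(X_t)\,dt+\sum_{i=1}^k\sigma_i(X_t)\,dW^i_t,\qquad X_0=x_0, \tag{1}$$
with spatial generator $L$.

**Assumption 1.** The coefficients $b,\sigma_i$ are polynomials over $\mathbb Q$, and the horizon $T>0$ is rational. The safe set $\mathcal X$ is bounded, open and semialgebraic. The initial set $\mathcal X_0\subset\mathcal X$ is nonempty, compact and semialgebraic.

This assumption holds throughout. Fix a rational open ball $B\supset\overline{\mathcal X}$. Multiply the coefficients by a computable smooth cutoff equal to one near $\overline B$, so that $X$ exists for all time. All polynomials below refer to the original coefficients.

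Let $\tau$ be the exit time from $\mathcal X$, and put
$$Z_t=(t,X_t),\qquad D=\{t<T\}\times\mathcal X,\qquad \theta=\tau\wedge T.$$
Thus $\theta$ is the exit time of $Z$ from $D$. Let $\zeta>\theta$ be the minimum of $T+1$ and the exit time from $B$.

**Problem 1 (Safety [1]).** Given a rational $\epsilon\in(0,1)$, determine whether $\mathbb P_{\rm exit}(x_0):=\mathbb P(\tau\le T)$ is at most $\epsilon$ for all $x_0\in\mathcal X_0$.

A *specification* consists of semialgebraic sets $R_1,\dots,R_m\subset\mathbb R^{1+n}$, a rational $\Delta>0$, and a first-order sentence $\varphi$. The sentence may use the order $<$, the shift $t\mapsto t+\Delta$, and unary predicates $P_1,\dots,P_m$. Variables range over $\mathbb R$, and
$$P_a(t)\iff 0\le t\le\theta\ \text{ and }\ Z_t\in R_a.$$
This includes signal and metric temporal logic with rational time bounds and arbitrary nesting, evaluated on the trajectory up to time $\theta$. Exit is the sentence $\exists t\,P_1(t)$ with $R_1=\mathbb R\times\mathcal X^c$.

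**Assumption 2.** For $x_0\in\mathcal X_0$, the point $(0,x_0)$ lies on the boundary of no $R_a$.

**Problem 2 (Temporal verification).** Under Assumption 2, and given a rational $x_0\in\mathcal X_0$, compute the probability $\mathbb P_\varphi(x_0)$ that $\varphi$ holds, to a prescribed accuracy.

In Stratonovich form, $dZ=V_0\,dt+\sum_iV_i\circ dW^i$ up to time $\zeta$, where
$$V_0=\partial_t+\Big(b-\tfrac12\sum_i(D\sigma_i)\sigma_i\Big)\cdot\nabla_x,\qquad V_i=\sigma_i\cdot\nabla_x.$$
Starting from $V_0,\dots,V_k$, adjoin brackets with the $V_i$ until the generated $\mathbb Q[z]$-module is stable under these brackets. This terminates by Hilbert's basis theorem, and Gröbner bases detect termination. Call the resulting fields $Y_1,Y_2,\dots$. Let $\mu_d$ be the sum of the squared $d\times d$ minors of the matrix with these columns.

Nagano's theorem [10] partitions $\mathbb R^{1+n}$ into *leaves*. These are connected immersed analytic submanifolds whose tangent spaces are spanned by the $Y_l$. An integral curve of a smooth combination of the $Y_l$ is a curve in one leaf.

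A leaf need not be closed or embedded. Curves and connectedness in a leaf $N$ therefore always refer to its manifold topology, and $\operatorname{dist}_N$ is its length distance. A path $\gamma$ in $\mathbb R^n$ is *admissible* if $t\mapsto(t,\gamma(t))$ is a curve in a leaf.

*Hörmander's condition* holds at $x_0$ if $\mu_{n+1}(0,x_0)>0$. This is the parabolic bracket condition, and it is decidable. The leaf through $(0,x_0)$ is then a connected component of the open set $\{\mu_{n+1}>0\}$.

## 3. The Structure of Crossings

Fix any $x_0\in\mathcal X$. Let $N$ be the leaf through $(0,x_0)$ and let $d=\dim N$. Since $V_0t=1$, the time slices of $N$ are manifolds of dimension $d-1$. All lemmas are proved in Appendix A.

### 3.1 The Diffusion on Its Leaf

**Lemma 1.** Given a rational $\kappa>0$, one can compute $r>0$ and $\Lambda\ge1$ with the following property. Let $p\in[0,T+1]\times\overline B$ lie on a $d$-dimensional leaf $N$, with $\mu_d(p)\ge\kappa$. All curves in $N$ that start at $p$ and stay within Euclidean distance $r$ of $p$ lie in one compact subset of $N$. Their points $q$ satisfy $\operatorname{dist}_N(p,q)\le\Lambda|p-q|$.

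**Lemma 2.** Almost surely, $X$ is admissible on $[0,\zeta]$. For $0\le s<t$, conditionally on the history up to time $s$, the law of $Z_t$ on $\{t<\zeta\}$ is absolutely continuous on the time slice of $N$.

The next lemma allows arbitrary degeneracy.

**Lemma 3.** Consider an SDE with smooth time-dependent coefficients on a torus of dimension at least two, over a compact time interval. For Lebesgue-almost every initial point, the solution almost surely avoids $\{y_1=y_2=0\}$.

### 3.2 Walls

Fix a finite set $\mathcal G\subset\mathbb Q[z]$. Let $G$ be the product of those members that do not vanish identically on $N$.

A *datum* is a triple $(f,i,j)$ with $f\in\mathbb Q[z]$, $0\le i\le k$ and $j\ge1$. A *wall* with this datum is a connected component $H$ of
$$\{q\in N: f(q)=0,\ V_if(q)\ne0\}$$
such that:

- $G,V_iG,\dots,V_i^{j-1}G$ vanish on $H$;
- if $i=0$, then $V_1f,\dots,V_kf$ also vanish on $H$.

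The wall is *noisy* if $i\ge1$ and *one-way* if $i=0$. It is a *clock wall* if $t$ is constant on it, which forces $i=0$. A point of $H$ is *regular* if $V_i^jG\neq0$ there. There are countably many walls.

A subset of $N$ is *thin* if it is covered by countably many analytic submanifolds of codimension at least two.

**Lemma 4.**

(i) The zeros of $G$ in $N$ that are not regular points of walls form a thin set.

(ii) If $x_0$ is rational or $d=n+1$, then $G$ is computable. For each datum one can then compute algebraic sets $\mathcal W$ and $\mathcal W^{\rm c}$ with the following property. A point $p\in N$ with $V_if(p)\ne0$ lies on a wall with that datum if and only if $p\in\mathcal W$. It lies on a clock wall with that datum if and only if $p\in\mathcal W^{\rm c}$.

**Lemma 5.** Given $G$, a datum and a rational $\kappa>0$, one can compute $\delta>0$ with the following property. Let $p\in[0,T+1]\times\overline B$ lie on a wall $H$ with this datum, and suppose $|V_if(p)|\ge\kappa$ and $|V_i^jG(p)|\ge\kappa$. Let $U_p$ be the set of points reached from $p$ by curves in $N$ that stay within Euclidean distance $\delta$ of $p$. Then, on $U_p$:

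- $V_if$ has constant nonzero sign;
- $f$ and $G$ have the same zeros, and these lie on $H$;
- the signs of all $g\in\mathcal G$ depend only on the sign of $f$.

### 3.3 The Crossing Theorem

**Theorem 1 (Crossings).** Under Assumption 1, almost surely the following hold for all $t\in(0,\zeta)$.

(i) If $G(Z_t)=0$, then $Z_t$ is a regular point of a wall.

(ii) If $Z_t$ is on a noisy wall, then $f(Z)$ takes positive, negative and zero values in every punctured neighborhood of $t$.

(iii) If $Z_t$ is on a one-way wall, then $f(Z_{t'})$ has the sign of $(t'-t)V_0f(Z_t)$ for $t'$ near $t$.

(iv) If $Z_t$ is on a wall that is not a clock wall, then $t$ is irrational. Moreover, $Z_{t'}$ is on no wall whenever $t'\in(0,\zeta)$ and $t'-t\in\mathbb Q\setminus\{0\}$.

We call an admissible trajectory with these properties *typical*.

**Proof.** We use the following localization. In a chart $(t,y)$ of $N$, the coordinate $y$ solves an SDE with smooth time-dependent coefficients. After shrinking the chart, we extend these coefficients to a torus. Countably many such charts suffice, and every visit to a chart at a positive time lies inside a rational time interval spent in that chart. By Lemma 2, the law at the start of that interval is absolutely continuous.

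*Step 1: Thin sets are avoided.* Let $S\subset N$ be a connected analytic submanifold of codimension at least two. We show by induction on $\dim S$ that $Z$ avoids $S$ at positive times.

If $t$ is constant on $S$, then $S$ is a null subset of one time slice, and Lemma 2 applies. Otherwise the critical points of $t|_S$ are covered by countably many analytic submanifolds of smaller dimension (see the proof of Lemma 4). These are avoided by induction. Near every other point of $S$ there is a chart $(t,y)$ with $S\subset\{y_1=y_2=0\}$, so Lemma 3 applies. Lemma 4(i) now gives (i).

*Step 2: Noisy walls.* Localize to an interval on which $|V_if(Z)|$ is bounded below. There $f(Z)$ is an Itô process with bounded drift, and its quadratic variation has a derivative bounded above and away from zero. Girsanov's theorem and a time change turn it into a Brownian motion. Brownian zeros are not isolated, and zero is almost surely not a local extreme value. This proves (ii).

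*Step 3: One-way walls.* Near a point of the wall, $V_lf=c_lf$ on $N$ for $l\ge1$, with analytic functions $c_l$. Put $M=\sum_l\int c_l(Z)\circ dW^l$. Then
$$d\big(e^{-M}f(Z)\big)=e^{-M}\,V_0f(Z)\,dt.$$
Hence $e^{-M}f(Z)$ is strictly monotone, which proves (iii).

*Step 4: Coincidences.* Let $H$ be a wall that is not a clock wall. The critical set of $t|_H$ is thin. Near every other point of $H$ there is a chart $(t,y)$ with $y_1=f$. By Step 1 and Lemma 2, $\mathbb P(t<\zeta,\,Z_t\in H)=0$ for each fixed $t>0$. Clock walls occur at countably many deterministic times. This excludes rational times, and rational offsets from clock walls.

It remains to consider two walls that are not clock walls, and a rational offset $c>0$. Localize to charts with coordinates $y$ and $y'$ as above, and to intervals $[s,s']$ and $[s+c,s'+c]$ with $s'<s+c$. Let $\mathbf P$ and $\mathbf P'$ be the path laws of the two torus diffusions started from Lebesgue measure.

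Shift the second diffusion back in time by $c$ and apply Lemma 3 to the product system. The event that $y_1$ and $y_1'$ vanish simultaneously is $\mathbf P\otimes\mathbf P'$-null. By Lemma 2, the law of the first segment is absolutely continuous with respect to $\mathbf P$. Conditionally on the history up to $s'$, the law of the second is absolutely continuous with respect to $\mathbf P'$. Fubini's theorem gives (iv). ∎

## 4. Computing Satisfaction Probabilities

We now cover almost all trajectories by tubes on which $\varphi$ has a known truth value. Let $\mathcal G$ consist of the polynomials defining $D,R_1,\dots,R_m$. The *label* of a point records which of these sets contain it.

### 4.1 Tube Certificates

We work in one of two modes.

- In the *general mode*, $x_0$ is a fixed rational point, and $N,d,G$ are as in Section 3.
- In the *open mode*, Hörmander's condition holds on $\mathcal X_0$, and $x_0$ ranges over $\mathcal X_0$. Here $d=n+1$, and $G$ is the product of the nonzero members of $\mathcal G$.

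A *tube certificate* consists of four items.

1. A discrete $\Delta$-periodic set of rational *cut points*, not containing $0$, and one cut point $s\in(0,T+1)$. The closed intervals between consecutive cut points are *windows*. The window containing $0$ is $I_0$.
2. A rational polygonal path $\pi:[0,s]\to\mathbb R^n$ and rationals $\rho,\kappa>0$. These define
$$\mathcal O=\Big\{\gamma:\max_{t\le s}|\gamma(t)-\pi(t)|<\rho\Big\},\qquad Q_I=\{(t,x):t\in I\cap[0,s],\ |x-\pi(t)|\le\rho\}.$$
3. A datum for some of the windows contained in $(0,s]$. These windows are *marked*.
4. A *reference path* $\xi$. In the open mode, $\xi=\pi$. In the general mode, its graph is the integral curve from $(0,x_0)$ of $V_0+\sum_iu_i(t)V_i$, for given $u_i\in\mathbb Q[t]$.

Take $r,\Lambda,\delta$ from Lemmas 1 and 5. The following conditions are required, with $I$ ranging over $I_0$ and the windows in $(0,s]$.

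**(C1)** $Q_I\subset\mathbb R\times B$, $\mu_d\ge\kappa$ on $Q_I$, and $4\Lambda\rho<r$.

**(C2)** If $I$ is unmarked, then either the label is constant on $Q_I$ or $G$ has no zero on $Q_I$.

**(C3)** If $I$ is marked, then $|V_if|\ge\kappa$ and $|V_i^jG|\ge\kappa$ on $Q_I$, and $\max(\operatorname{diam}Q_I,2\Lambda\rho)<\delta$. Moreover, $f$ has no zero on the two end sections of $Q_I$, is positive on one rational time section, and is negative on another.

**(C4)** $\xi\in\mathcal O$. Its graph leaves $D$, and it meets $\mathcal W\cap Q_I$ for each marked $I$.

**(C5)** Let $h$ be a nonzero multiple of $\Delta$. If $I$ and $I+h$ are both marked, the graph of $\xi$ meets their sets $\mathcal W^{\rm c}$ at times $t\in I$ and $t+h$, respectively. If $I_0+h$ is marked, the graph meets its set $\mathcal W^{\rm c}$ at time $h$.

### 4.2 Soundness

**Proposition 1.** Given a certificate, $\varphi$ has the same truth value on all typical trajectories in $\mathcal O$. This value is computable from the certificate and the labels of $\xi$ in the marked windows.

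**Proof.** *Step 1: Nearby paths are close within the leaf.* The path $\xi$ is admissible. Let $\gamma\in\mathcal O$ be admissible, with $\gamma(0)=x_0$ in the general mode. Put
$$\psi(t)=\operatorname{dist}_N\big((t,\gamma(t)),(t,\xi(t))\big).$$
In the general mode, $\psi$ is continuous and $\psi(0)=0$. By Lemma 1, $\psi(t)<r$ implies $\psi(t)<2\Lambda\rho<r/2$. Hence $\psi<2\Lambda\rho$ on $[0,s]$. In the open mode the same bound follows by joining the two points with a segment, which lies in the leaf by (C1).

*Step 2: Labels.* In an unmarked window, (C2) shows that the label of $\gamma$ is a computable constant.

In a marked window, let $p$ be a point given by (C4), and let $H$ be its wall. By Step 1 and (C3), the graphs of $\gamma$ and $\xi$ over that window lie in $U_p$. By Lemma 5, their labels are given by one function of $\operatorname{sign}f$, and their zeros of $f$ lie on $H$. Both paths realize all three signs.

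Thus $\gamma$ and $\xi$ take the same set of labels. In particular, the graph of $\gamma$ leaves $D$.

*Step 3: Normal form of a window.* Now let $\gamma$ be typical. In a one-way window, every zero of $f$ is a crossing in the same direction, by Theorem 1(iii). So there is exactly one zero.

In a noisy window, Theorem 1(ii) shows that the zero set is nonempty, perfect and nowhere dense. It lies in the interior of the window. Its inner gaps form a countable dense order without endpoints, in which both signs occur densely.

By a back-and-forth argument, any two such signed orders are isomorphic. The isomorphism extends, affinely on the gaps and then by monotonicity, to an increasing homeomorphism of the windows. The signs on the two outer intervals are fixed by (C3).

Each window can therefore be mapped onto $[0,1]$ with one of three patterns:

- a constant label;
- a single crossing at $1/2$;
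- a middle-thirds Cantor set in $[1/3,2/3]$, with inner gaps signed by the parity of their generation.

*Step 4: The shift.* Give all times outside $[0,s]$ a new label, so that $I_0$ has a single crossing at time $0$. Consider a class of windows modulo $\Delta$. By (C5), either at most one of them has a crossing, or all those that do have a single crossing at the same time modulo $\Delta$. One homeomorphism therefore serves the whole class.

Let $J$ be the number of windows per period. We obtain an increasing homeomorphism of $\mathbb R$ that turns $+\Delta$ into $+J$. It carries the labels of $\gamma$ to a model signal that does not depend on $\gamma$.

The times $0$ and $\theta$, and hence the predicates $P_a$, are first-order definable from the labels. So the truth value of $\varphi$ depends only on the model signal.

The label sets of that signal are recognized by computable Büchi automata reading base-three expansions. The first-order theory of $(\mathbb R,<,+)$ with such predicates is decidable, uniformly in the automata [16]. ∎

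### 4.3 Completeness

**Proposition 2.** Under Assumption 2, in either mode, $X$ almost surely lies in the tube of some certificate.

**Proof.** Fix a typical trajectory. There are countably many rational tubes, so we may assume that every such tube containing it has positive probability.

*Step 1: Finitely many walls.* Choose $s_*\in(\theta,\zeta)$. By Assumption 2, there is $t_0>0$ such that $Z$ stays in an open set of constant label during $[0,2t_0]$. Put
$$A=\{t\in[t_0,s_*]:G(Z_t)=0\}.$$
By Theorem 1(i) and Lemma 5, each time in $A$ has a neighborhood in $A$ on which $Z$ stays on one wall, at regular points. Finitely many such neighborhoods cover $A$.

After shrinking them beforehand, we can choose $\kappa$ such that $|V_if|$ and $|V_i^jG|$ are at least $2\kappa$ at these points. We also arrange $\mu_d(Z)\ge2\kappa$ on $[0,s_*]$.

*Step 2: Windows.* The neighborhoods belonging to clock walls are single points. Let $A_{\rm c}$ be their finite union, and let $A'=A\setminus A_{\rm c}$.

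The set $A'$ is compact. By Theorem 1(iv), it contains no rational number, and it is disjoint from $(A\cup\{0\})+h$ for every nonzero multiple $h$ of $\Delta$. It therefore has positive distance from the union of these translates.

Choose periodic rational cut points that avoid $A_{\rm c}\cup\{0\}$, including one point $s\in(\theta,s_*)$. Mark the windows in $(0,s]$ that meet $A$ and are not contained in $[0,2t_0]$.

If the mesh is small enough, each marked window meets $A$ within one neighborhood from Step 1, and we assign it the corresponding datum. A window meeting $A_{\rm c}$ receives the clock datum. Also, for small mesh, two distinct windows that are marked or equal to $I_0$ can be congruent modulo $\Delta$ only if they contain congruent points of $A_{\rm c}\cup\{0\}$.

In each marked window, $f(Z)$ takes both signs by Theorem 1, and it is nonzero at the endpoints. Hence (C1)–(C3) hold for a sufficiently fine mesh and a sufficiently narrow rational tube $\mathcal O$ containing $X$.

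*Step 3: The reference path.* In the open mode, take $\xi=\pi$. In the general mode, $\mathcal O$ has positive probability. The support theorem [12] identifies the support of $X$ with the closure of the controlled trajectories, so $\mathcal O$ contains one. Its controls can be taken in $\mathbb Q[t]$, by density in $L^1$.

Apply Steps 1 and 2 of Proposition 1 with $X$ as the reference path. They show that $\xi$ meets the same walls and takes the same labels as $X$. Both paths meet a clock wall at the same time. This gives (C4) and (C5). ∎

### 4.4 The Main Result

**Theorem 2 (Computability).** Suppose Assumptions 1 and 2 hold.

(i) If Hörmander's condition holds at every point of $\mathcal X_0$, then $\mathbb P_\varphi$ is continuous on $\mathcal X_0$. One algorithm, given the system and the specification, computes its maximum and minimum over $\mathcal X_0$ to any accuracy.

(ii) With no condition on the noise, Problem 2 is Turing equivalent to its special case $\sigma=0$.

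(iii) For sentences that do not use the shift, Problem 2 is Turing equivalent to Problem 1 with $\sigma=0$ and a single rational initial state. These sentences include safety and reach-avoid specifications.

**Proof.** *Step 1: Enumerating certificates.* Conditions (C1)–(C3) are decidable by Tarski's theorem. In the open mode, $\xi$ is polygonal, so the same is true of (C4), (C5) and the labels of $\xi$.

In the general mode, the graph of $\xi$ solves a polynomial ordinary differential equation from a rational point. Condition (C4) and the labels are determined by asking whether this graph meets certain closed semialgebraic sets $C$ that avoid the initial point. For a sign, ask separately about $g\ge0$ and $g\le0$.

Each such question is a noise-free instance of Problem 1, with horizon $s$ and safe set $((-1,T+2)\times B)\setminus C$. We test $\xi\in\mathcal O$ first, which rules out exits from $B$ in the later questions. Condition (C5) consists of noise-free instances of Problem 2. If the shift is not used, take $\Delta>T+2$, which makes (C5) vacuous.

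In each case we can enumerate all certificates together with their truth values.

*Step 2: Two-sided bounds.* For a tube, put
$$F_{\mathcal O,\ell}(\gamma)=\min\Big\{1,\ \ell\Big(\rho-\max_{t\le s}|\gamma(t)-\pi(t)|\Big)_+\Big\}.$$
Let $F_\ell^+$ be the maximum of these functions over those of the first $\ell$ certificates on which $\varphi$ is true. Define $F_\ell^-$ likewise for false. An empty maximum is zero. Put $e_\ell^\pm(x_0)=\mathbb EF_\ell^\pm(X)$.

By Propositions 1 and 2, the satisfaction event differs by a null set from a countable union of tubes, and
$$e_\ell^+(x_0)\uparrow\mathbb P_\varphi(x_0),\qquad 1-e_\ell^-(x_0)\downarrow\mathbb P_\varphi(x_0). \tag{2}$$

*Step 3: Termination.* Each $F_\ell^\pm$ is a bounded computable Lipschitz functional. The strong error bound for the Euler scheme has computable constants, so it reduces $e_\ell^\pm$ to finite-dimensional Gaussian integrals with a known error. Gronwall's inequality gives a computable Lipschitz constant in $x_0$.

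Increase $\ell$ until $1-e_\ell^+-e_\ell^-$ is certified to be below the required accuracy. This terminates by (2). In the open mode, Dini's theorem makes the convergence uniform on $\mathcal X_0$, which proves (i).

The converse reductions in (ii) and (iii) are immediate, since noise-free probabilities equal $0$ or $1$. ∎

**Remark 1.** Removing the oracle in (ii) or (iii) would decide whether a linear differential equation hits a hyperplane in bounded time. This bounded continuous Skolem problem is decidable under Schanuel's conjecture. To our knowledge, its unconditional decidability is open; see [17].

## 5. Barrier-like Conditions

Consider the strict form of the condition in [1],
$$\begin{cases}\partial_tv-Lv>0&\text{on }\overline{\mathcal X}\times[0,T],\\ v>1&\text{on }\partial\mathcal X\times[0,T],\\ v(\cdot,0)>0&\text{on }\overline{\mathcal X},\\ v(\cdot,T)<\epsilon&\text{on }\mathcal X_0,\end{cases} \tag{3}$$
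and the reversed condition,
$$\begin{cases}\partial_tw-Lw<0&\text{on }\overline{\mathcal X}\times[0,T],\\ w<1&\text{on }\partial\mathcal X\times[0,T],\\ w(\cdot,0)<0&\text{on }\overline{\mathcal X},\\ w(x_0,T)>\epsilon&\text{for some }x_0\in\mathcal X_0.\end{cases} \tag{4}$$

**Theorem 3 (Two-sided barrier conditions).** Suppose Assumption 1 holds.

(i) A polynomial satisfies (3) if and only if $\mathbb P_{\rm exit}<\epsilon$ on $\mathcal X_0$.

(ii) Suppose also that Hörmander's condition holds on $\mathcal X_0$ and that $\mathcal X=\operatorname{int}\overline{\mathcal X}$. A polynomial satisfies (4) if and only if $\mathbb P_{\rm exit}(x_0)>\epsilon$ for some $x_0\in\mathcal X_0$.

**Proof.** *Sufficiency.* Apply Itô's formula to $v(X_t,T-t)$ and $w(X_t,T-t)$ up to time $\theta$. This gives $w(x_0,T)\le\mathbb P_{\rm exit}(x_0)\le v(x_0,T)$.

*Necessity.* For a smooth compactly supported $\chi\ge0$, the Feynman–Kac function
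$$u_\lambda(x,t)=1-\mathbb E_x\exp\Big(-\lambda\int_0^t\chi(X_s)\,ds\Big)$$
is smooth without any ellipticity assumption. It satisfies
$$\partial_tu_\lambda-Lu_\lambda=\lambda\chi(1-u_\lambda),\qquad 0\le u_\lambda\le1,\qquad u_\lambda(\cdot,0)=0.$$
Strict inequalities survive polynomial approximation in $C^{2,1}$ [1, Lemma 3]. It therefore suffices to construct smooth $v$ and $w$.

*Step 1: The upper barrier.* Let $q_h(x)$ be the probability of coming within distance $h$ of $\partial\mathcal X$ by time $T+h$. These functions are upper semicontinuous, and on $\mathcal X$ they decrease to $\mathbb P_{\rm exit}$ as $h\downarrow0$. By compactness, there are $h,\eta>0$ with
$$\max_{\mathcal X_0}q_h+\eta(1+T)<\epsilon.$$
Take $\chi$ positive on $\partial\mathcal X$ and supported within distance $h$ of it. By Dini's theorem, $u_\lambda(\cdot,h)>1-\eta$ on $\partial\mathcal X$ for large $\lambda$. Using the time shift from [1], put
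$$v(x,t)=u_\lambda(x,t+h)+\eta(1+t).$$
Since $u_\lambda$ is nondecreasing in time and $u_\lambda(\cdot,T+h)\le q_h$, this function satisfies (3).

*Step 2: Every exit leaves the closure.* Apply Theorem 1 with $\mathcal G$ consisting of the polynomials in $x$ that define $\mathcal X$. The leaf is open. On $\{\tau\le T\}$ we have $G(Z_\tau)=0$, so $Z_\tau$ is a regular point of a wall.

The zero set of $G$ is invariant under time translation. By Lemma 5, this wall is therefore not a clock wall. Theorem 1(iv) gives $\tau\neq T$.

Near $Z_\tau$, membership in $\mathbb R\times\mathcal X$ depends only on $\operatorname{sign}f$. If both $\{f>0\}$ and $\{f<0\}$ were locally safe, then $X_\tau$ would lie in $\operatorname{int}\overline{\mathcal X}=\mathcal X$, which is impossible. So one side is an open set disjoint from $\mathbb R\times\overline{\mathcal X}$.

By Theorem 1, the trajectory visits this side at times arbitrarily close to $\tau$. Hence, almost surely on $\{\tau\le T\}$, it leaves $\overline{\mathcal X}$ before time $T$.

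*Step 3: The lower barrier.* Take $\chi$ zero on $\overline{\mathcal X}$ and positive on $B\setminus\overline{\mathcal X}$. By Step 2, $u_\lambda(x_0,T)\uparrow\mathbb P_{\rm exit}(x_0)$. Thus $w=u_\lambda-\eta(1+t)$ satisfies (4) for large $\lambda$ and small $\eta$. ∎

**Corollary 1 (Sum-of-squares certificates).** Under the hypotheses of Theorem 3(ii), suppose $\max_{\mathcal X_0}\mathbb P_{\rm exit}\neq\epsilon$. Then exactly one of (3) and (4) has a polynomial solution. Its universal inequalities have sum-of-squares certificates of finite degree.

**Proof.** The first claim follows from Theorem 3. Each compact semialgebraic set is a finite union of compact basic closed sets. Add a ball constraint to each piece. Putinar's theorem [18] then places every strictly positive polynomial in the quadratic module of that piece. ∎

## 6. Illustrative Examples

**Example 1.** Consider the oscillator used in [3,4]:
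$$dX_1=X_2\,dt,\qquad dX_2=\big(-X_1-X_2-\tfrac12X_1^3\big)dt+\tfrac1{10}\,dW.$$
Its diffusion matrix has rank one, so [1,2] do not apply. Here $V_1=\frac1{10}\partial_2$ and $[V_1,V_0]=\frac1{10}(\partial_1-\partial_2)$. Together with $V_0$, these fields span $\mathbb R^3$ everywhere.

Theorem 2(i) therefore applies to every bounded open semialgebraic safe set, including sets with cusps, slits and punctures. Corollary 1 applies, for instance, to an open box with finitely many closed discs removed.

**Example 2.** Neither extra hypothesis in Theorem 3(ii) can be dropped. First take
$$dX_1=-\tfrac12X_1\,dt-X_2\,dW,\qquad dX_2=-\tfrac12X_2\,dt+X_1\,dW,$$
with $x_0=(-1,0)$ and $\mathcal X=\{(x_1+1)^2+x_2^2<4\}$. The trajectory moves on the unit circle, which touches $\partial\mathcal X$ at $(1,0)$. Thus
$$\mathbb P_{\rm exit}(x_0)=\mathbb P\Big(\max_{t\le T}|W_t|\ge\pi\Big)>0.$$
The trajectory never leaves $\overline{\mathcal X}$, so the first three inequalities in (4) force $w(x_0,T)<0$. Theorem 1 still describes this contact. The leaf is a cylinder, and the trajectory crosses a noisy wall with datum $(x_2,1,2)$.

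Second, take Brownian motion started at $1$ in $\mathcal X=(-2,0)\cup(0,2)$. A function satisfying (4) can certify at most the exit probability from $(-2,2)$, which is strictly smaller. Theorem 2(i) nevertheless computes the correct value.

## 7. Conclusion

Degenerate noise and singular boundaries do not prevent quantitative verification of polynomial SDEs. Within its leaf, a trajectory avoids singular intersections and crosses every wall that it touches. For initial states off the predicate boundaries, this makes bounded-time temporal probabilities computable under Hörmander's condition. For rational such states, it reduces the general problem to the noise-free one.

We have not bounded the running time or the barrier degree. Other open directions are initial states on predicate boundaries, nonpolynomial feedback laws and unbounded horizons.

## References

[1] B. Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification. arXiv:2611.04888, 2026.

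[2] B. Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time stochastic reach-avoid verification. arXiv:2609.23981, 2026.

[3] J. Miller, M. Tacchi, D. Henrion, M. Sznaier. Unsafe probabilities and risk contours for stochastic processes using convex optimization. arXiv:2401.00815.

[4] S. Prajna, A. Jadbabaie, G. J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. *IEEE Trans. Automat. Control* 52, 2007.

[5] D. W. Stroock, S. R. S. Varadhan. On degenerate elliptic-parabolic operators of second order and their associated diffusions. *Comm. Pure Appl. Math.* 25, 1972.

[6] E. Gobet, S. Menozzi. Exact approximation rate of killed hypoelliptic diffusions using the discrete Euler scheme. *Stochastic Process. Appl.* 112, 2004.

[7] L. Laurenti, A. Abate, L. Bortolussi, L. Cardelli, M. Češka, M. Kwiatkowska. Reachability computation for switching diffusions: finite abstractions with certifiable and tuneable precision. *HSCC*, 2017.

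[8] M. Ikeda, Y. Yamagata, T. Kihara. On the metric temporal logic for continuous stochastic processes. *Log. Methods Comput. Sci.* 20, 2024.

[9] A. B. Kordabad, R. Majumdar, M. H. Mamduhi, S. Soudjani. Complete certificates for temporal specifications on stochastic differential equations. arXiv:2611.41713, 2026.

[10] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18, 1966.

[11] L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.* 119, 1967.

[12] D. W. Stroock, S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. *Proc. Sixth Berkeley Symposium*, vol. III, 1972.

[13] M. Fukushima, Y. Oshima, M. Takeda. *Dirichlet Forms and Symmetric Markov Processes.* De Gruyter, 1994.

[14] J. Liu, N. Zhan, H. Zhao. Computing semi-algebraic invariants for polynomial dynamical systems. *EMSOFT*, 2011.

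[15] J. Ouaknine, A. Rabinovich, J. Worrell. Time-bounded verification. *CONCUR*, 2009.

[16] B. Boigelot, S. Rassart, P. Wolper. On the expressiveness of real and integer arithmetic automata. *ICALP*, 1998.

[17] R. Majumdar, M. Salamati, S. Soudjani. On decidability of time-bounded reachability in CTMDPs. *ICALP*, 2020. arXiv:2006.05498.

[18] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42, 1993.

## Appendix A

**Proof of Lemma 1.** Since $\mu_d(p)\ge\kappa$, some $d$ of the fields $Y_l$ form at $p$ a matrix $M$ whose least singular value is at least a computable $\lambda>0$. For $y\in\mathbb R^d$, let $\Psi(y)$ be the time-one flow from $p$ of the combination of these fields with coefficients $y$.

Gronwall's inequality gives computable $r_0,C>0$ such that, for $|y|\le2r_0$, the map $\Psi$ is defined and satisfies $\|D\Psi-M\|\le\lambda/2$ and $\|D\Psi\|\le C$. Hence
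$$|\Psi(y)-\Psi(y')|\ge\tfrac\lambda2|y-y'|,$$
and $\Psi$ maps $\{|y|<2r_0\}$ diffeomorphically onto an open subset of $N$.

A curve in $N$ that starts at $p$ and leaves $\Psi(\{|y|<r_0\})$ must meet $\Psi(\{|y|=r_0\})$. That set is at distance at least $\lambda r_0/2$ from $p$. Also $\operatorname{dist}_N(p,\Psi(y))\le C|y|$. Take $r=\lambda r_0/4$ and $\Lambda=\max(1,2C/\lambda)$. ∎

**Proof of Lemma 2.** *Step 1: The rank does not drop.* Let $\mathbf Y$ be the matrix with columns $Y_l$. Stability of the module gives
$$V_i\mathbf Y=(DV_i)\mathbf Y+\mathbf YC_i$$
with polynomial matrices $C_i$. The vector $\mathbf m$ of $d\times d$ minors therefore satisfies $V_i\mathbf m=A_i\mathbf m$, again with polynomial matrices.

Up to time $\zeta$, the process $\mathbf m(Z)$ solves a homogeneous linear SDE with bounded coefficients. It is nonzero initially, so it never vanishes.

*Step 2: The path stays in the leaf.* Solve the Stratonovich equation on the manifold $N$, up to its explosion time $e$. By uniqueness, this solution equals $Z$ before $e\wedge\zeta$.

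Suppose $e\le\zeta$. Then $\mu_d(Z)$ is bounded away from zero on $[0,e]$, and $Z_t$ converges in $\mathbb R^{1+n}$ as $t\uparrow e$. Lemma 1, applied at a time close to $e$, confines the rest of the path to a compact subset of $N$. This contradicts explosion.

*Step 3: Densities.* Let $\nu$ be the expected occupation measure of the diffusion on $N$ started at $p$, and let $\mathcal A=V_0+\frac12\sum_{i\ge1}V_i^2$. Itô's formula gives $\mathcal A^*\nu=0$ on $N\setminus\{p\}$. The fields and their brackets span the tangent spaces of $N$, so $\nu$ has a smooth density there by Hörmander's theorem [11].

For a test function $\phi$ supported in a chart $(t,y)$ away from $p$, it follows that $\mathbb E\phi(Z_t)$ is the integral of $\phi$ against this density over the slice, for almost every $t$. Both sides are continuous in $t$, so this holds at every time after that of $p$. The Markov property finishes the proof. ∎

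**Proof of Lemma 3.** Let the interval be $[s,s']$ and put $K=\{y_1=y_2=0\}$. Smoothed logarithmic cutoffs in $(y_1,y_2)$ give smooth functions $\phi$ that equal one near $K$ and have arbitrarily small $H^1$ norm. Choose a smooth $\chi\ge0$ that is positive on $K$ and supported in $\{\phi=1\}$.

Write the generator as $\frac12\operatorname{div}(a\nabla\,\cdot)+\beta\cdot\nabla$, with $a$ positive semidefinite. The function
$$u(t,y)=\mathbb E_{t,y}\exp\Big(-\lambda\int_t^{s'}\chi(y_h)\,dh\Big)$$
is smooth, takes values in $[0,1]$, and satisfies
$$\partial_tu+\tfrac12\operatorname{div}(a\nabla u)+\beta\cdot\nabla u=\lambda\chi u,\qquad u(s',\cdot)=1. \tag{5}$$
Below, $C$ does not depend on $\phi$, $\chi$ or $\lambda$.

Multiplying (5) by $u$ and integrating by parts gives $\iint a\nabla u\cdot\nabla u\le C$. Multiplying instead by $\phi$ and using the Cauchy–Schwarz inequality gives
$$\iint\lambda\chi u=\Big[\int\phi u\Big]_s^{s'}-\frac12\iint a\nabla u\cdot\nabla\phi-\iint u\operatorname{div}(\beta\phi)\le C\|\phi\|_{H^1}.$$
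The function $m(t)=\int(1-u)\,dy$ satisfies $m(s')=0$ and $-m'\le Cm+\int\lambda\chi u\,dy$. By Gronwall's inequality, $m(s)\le C\|\phi\|_{H^1}$.

A continuous path that meets $K$ spends positive time in $\{\chi>0\}$. Letting $\lambda\to\infty$ therefore yields
$$\int\mathbb P_{s,y}(\text{the path meets }K)\,dy\le C\|\phi\|_{H^1}.$$
The right side is arbitrarily small. ∎

**Proof of Lemma 4.** (i) Let $p\in N$ be a zero of $G$. Since $G$ is analytic and not identically zero on $N$, some iterated derivative of $G$ along the $Y_l$ is nonzero at $p$. Take a shortest one and remove its last differentiation. This gives a polynomial $f$ with $f(p)=0$ and $d(f|_N)(p)\ne0$.

The zeros of $G$ are therefore covered by countably many connected hypersurfaces $H'$, each a component of a set $\{f=0,\ d(f|_N)\ne0\}$. The same argument in charts covers the zero set of any analytic function that is not identically zero on a connected manifold by countably many analytic hypersurfaces.

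The functions $V_0f,\dots,V_kf$ cannot all vanish identically on $H'$. Otherwise the $V_i$, and hence all their brackets, would be tangent to $H'$. Let $i$ be the largest index with $V_if\not\equiv0$ on $H'$.

Let $j\ge0$ be least with $V_i^jG\not\equiv0$ on $H'$. Such a $j$ exists, because otherwise $G$ would vanish on the open set swept out by the flow of $V_i$ near a transversal point.

The zeros of $V_if\cdot V_i^jG$ on $H'$ form a thin set. If $G$ has any other zero on $H'$, then $j\ge1$, and that zero is a regular point of a wall with datum $(f,i,j)$.

(ii) Suppose some polynomial fields are tangent to a connected analytic manifold and span its tangent spaces. A polynomial $h$ vanishes on the manifold if and only if all its iterated derivatives along these fields vanish at one given point. These derivatives generate the smallest ideal that contains $h$ and is stable under the fields. That ideal is computable by an ascending chain, as in [14].

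Applying this to $N$ and the $Y_l$ at the rational point $(0,x_0)$ determines $G$. If $N$ is open, only the zero polynomial vanishes on it.

For a datum, use the fields
$$S_l=(V_if)\,Y_l-(Y_lf)\,V_i.$$
They span the tangent spaces of $N\cap\{f=0,\ V_if\ne0\}$. Let $\mathcal W$ be the common zero set of $f$ and of the stable ideals of the polynomials required to vanish on a wall. For $\mathcal W^{\rm c}$, add the stable ideals of the polynomials $S_lt$. ∎

**Proof of Lemma 5.** Bounds on the polynomials give computable $\delta_1,s_0,\delta>0$ with $\delta\le\delta_1/2$ such that:

- $|V_if|\ge\kappa/2$ and $|V_i^jG|\ge\kappa/2$ within distance $\delta_1$ of $p$;
- the flow of $V_i$, started within distance $\delta_1/2$ of $p$, stays within distance $\delta_1$ for times $|s|\le2s_0$;
- $|f|<\kappa s_0/2$ within distance $\delta$ of $p$.

Every $q\in U_p$ is then uniquely of the form $q=e^{sV_i}h$ with $|s|<s_0$ and $f(h)=0$. The sign of $f(q)$ determines the sign of $s$. The point $h$ depends continuously on $q$ in the topology of $N$. These points $h$ therefore form a connected set $H_0$ containing $p$, and $H_0\subset H$.

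For $h\in H_0$, the function $s\mapsto G(e^{sV_i}h)$ has vanishing derivatives of orders below $j$ at $0$. Its $j$-th derivative has no zero for $|s|\le s_0$. So it has a zero of order exactly $j$ at $0$ and no other zero. Each factor of $G$ therefore has constant sign on each of the two connected sets
$$\{e^{sV_i}h:\ h\in H_0,\ 0<\pm s\le s_0\}.$$

Finally, the orders of vanishing of the factors at $s=0$ are upper semicontinuous in $h$, and their sum is always $j$. They are therefore constant on $H_0$. Each factor is thus either identically zero or of constant nonzero sign on $H_0$. The remaining members of $\mathcal G$ vanish on all of $N$. ∎
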